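# How Hard Is It to Find a Less Discriminatory Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm can face disparate impact liability if a less discriminatory algorithm (LDA) would have served its purposes equally well. Laufer, Raghavan and Barocas proved that deciding whether an LDA exists is NP-complete, and argued that approximation makes this obstacle a weak one. We determine exactly which approximations are possible when the number of protected groups is unrestricted. Suppose some classifier has selection rate disparity at most $\delta$ and loss at most $\ell$, where loss is the false negative rate plus $\lambda$ times the false positive rate. For $(1+\delta)/2<\tau<1$, we find in polynomial time a deterministic classifier with disparity at most $\tau$ and loss at most

$$\min\Big\{\frac{\tau}{2\tau-1-\delta}\,\ell,\ 1,\ \lambda\Big\}.$$

Every better guarantee is NP-hard. For $\tau\le(1+\delta)/2$, it is NP-hard to beat selecting everyone or no one. In particular, when utility must be preserved, it is NP-hard to tell whether the least achievable disparity is $0$ or above $1-\epsilon$. With few groups the outlook is better. The multiplicative approximation claimed in the earlier work would imply P = NP, but we give an additive scheme that preserves utility exactly and is polynomial for logarithmically many groups.

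## 1 Introduction

In a disparate impact case, a plaintiff can answer a firm's business justification by exhibiting another policy that works as well and treats protected groups more evenly. When the policy is a predictive model, scholars have argued that firms should look for such alternatives before deployment [2]. Whether that duty is reasonable depends in part on what a search can accomplish.

Laufer, Raghavan and Barocas [1] study this question for two groups, granting the firm complete knowledge of the population. Their Theorem 1 describes the trade-off between utility and disparity for randomized rules with access to the true labels. Their Theorem 2 shows, by reduction from Subset Sum, that deciding whether a deterministic LDA exists is NP-complete. They regard this hardness as weak, because they expect a nearly least discriminatory rule to be easy to find.

**Open challenges for the LDA search.** Three questions remain. First, the hard instances in [1] involve exponentially large populations and exponentially small differences in disparity. They do not show that any improvement of practical size is hard to find. Second, the approximation guarantee is stated without proof. Third, protected characteristics intersect, so a firm may have to compare many groups at once.

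**What we do in this paper.** We strengthen the NP-completeness theorem of [1] to a complete classification of the approximate problem.

- In Section 2, we find the exact worst-case cost, in loss and disparity, of replacing a randomized rule by a deterministic one (Theorem 1).
- In Section 3, we prove our main result: the same formula is the boundary between polynomial time and NP-hardness (Theorem 2). The hardness holds for populations listed person by person.
- In Section 4, we turn to few groups. We show that multiplicative approximation is NP-hard and give an additive scheme in its place (Theorem 3).

### 1.1 Related Literature

**Searching for alternatives.** Gillis et al. [3] search for linear LDAs by integer programming. Dai et al. [4] use knapsack formulations to find the fairest accurate labeling of individual records from two groups. Hays et al. [5] give statistical guarantees for a search by repeated retraining. Kearns et al. [6] study families of subgroups too large to list, and relate auditing them to agnostic learning. Our groups are listed explicitly, so auditing a given rule is easy.

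**Randomized and deterministic rules.** Agarwal and Deshpande [7] show that randomization can improve the accuracy of fair classifiers, and Cotter et al. [8] study how to remove it. The closest hardness result we know for many groups is by Larsen et al. [9]. They show that minimizing the worst error over $k$ distributions with a deterministic predictor is NP-hard up to an additive term of order $k^{-1/2}$. Their objective differs from ours, and their gap vanishes as $k$ grows. We obtain constant gaps and a matching algorithm.

**Approximation and hardness.** Our reduction starts from the hypergraph coloring theorem of Guruswami and Lee [10]. The idea of converting a linear program's integrality gap into a hardness result is familiar from work under the Unique Games Conjecture, such as Kumar et al. [11]. Our conversion needs no such conjecture. Rounding with one common threshold is a standard device [12]. Theorem 3 combines Beck–Fiala rounding [13] with grid-based pruning of the kind used for approximate Pareto sets [14]. Related schemes for integer programs with slightly relaxed constraints appear in [15, 16].

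## 2 Mathematical Limits

### 2.1 A Working Formalism

We use the full-information model of [1], with $k\ge2$ groups.

**Population and classifiers.** There is a set $\mathbf X$ of $n$ feature values, which we call *cells*. Group $g$ has population share $\pi_g>0$ and distribution $\rho_g$ on $\mathbf X$. Write $\rho=\sum_g\pi_g\rho_g$ and $\sigma(x)=\mathbf P[y=1\mid x]$. The base rate $\pi_+=\sum_x\rho(x)\sigma(x)$ lies in $(0,1)$. All data are rational, and $N$ denotes the input length.

A *randomized classifier* is a map $z:\mathbf X\to[0,1]$ giving selection probabilities. It is *deterministic* if its values are in $\{0,1\}$. As in [1], classifiers see features but not group membership.

**Disparity and utility.** The selection rate of group $g$ is $\mathrm{SR}_g(z)=\sum_x\rho_g(x)z(x)$. The disparity is

$$\Delta(z)=\max_g\mathrm{SR}_g(z)-\min_g\mathrm{SR}_g(z),$$

which for two groups is the absolute disparity of [1]. Fix a rational $\lambda>0$. Utility is $U=\mathrm{TPR}-\lambda\,\mathrm{FPR}$, and *loss* is

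$$L(z)=1-U(z)=\sum_x\rho(x)\left[\frac{\sigma(x)}{\pi_+}\,(1-z(x))+\lambda\,\frac{1-\sigma(x)}{1-\pi_+}\,z(x)\right].$$

Selecting no one has loss $1$, and selecting everyone has loss $\lambda$. Both of these *constant rules* have zero disparity.

We say that *features determine labels* if $\sigma$ takes values in $\{0,1\}$. In that case $L(z)=\sum_xw(x)\,|z(x)-\sigma(x)|$. The cost $w(x)$ of misclassifying $x$ is $\rho(x)/\pi_+$ for a positive cell and $\lambda\rho(x)/(1-\pi_+)$ for a negative one.

### 2.2 Feasible Set

The best trade-offs for randomized classifiers are given by a linear program. How much of this survives if applicants with the same features must receive the same decision?

Throughout, fix rationals $0\le\delta\le\tau<1$ and $0<\ell\le\ell'$. Define

$$
c(\delta,\tau)=\begin{cases}\dfrac{\tau}{2\tau-1-\delta}&\text{if }\tau>\dfrac{1+\delta}{2},\\[2mm]\infty&\text{otherwise,}\end{cases}
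\qquad\qquad
\Lambda=\min\{c(\delta,\tau)\,\ell,\ 1,\ \lambda\}.
$$

Note that $c(\delta,\tau)>1$ always.

**Theorem 1.**

(a) *If a randomized classifier $z$ has $\Delta(z)\le\delta$ and $L(z)\le\ell$, then some deterministic $h$ has $\Delta(h)\le\tau$ and $L(h)\le\Lambda$. It can be taken to be a constant rule or a threshold rule $\mathbf 1[z(x)>t]$.*

(b) *If $\ell'<\Lambda$, there is a population with four groups and five cells, in which features determine labels, with the following property. Some rational-valued $z$ has $\Delta(z)\le\delta$ and $L(z)\le\ell$, but every deterministic $h$ has $\Delta(h)>\tau$ or $L(h)>\ell'$.*

The proof is in Appendix A. A high threshold caps every group's selection rate, and a low threshold puts a floor under every group's rate. Either is enough to bound disparity. Together such thresholds make up at least a $1/c$ fraction of all thresholds, so one of them inflates the loss by at most $c$.

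## 3 Computational Hardness

Theorem 1(b) describes populations in which no good deterministic rule exists. A firm could not be faulted for failing to find one there. The harder question concerns populations in which a good deterministic rule does exist.

**The LDA problem.** Given a deterministic baseline $h^0$, let

$$\Delta^*=\min\{\Delta(h): h\text{ deterministic},\ U(h)\ge U(h^0)\}.$$

An LDA exists exactly when $\Delta^*<\Delta(h^0)$. To be generous to the firm, we let it fall short on both criteria.

**Definition 1 (Relaxed LDA search).** The input is a population in which some deterministic classifier has disparity at most $\delta$ and loss at most $\ell$. The task is to output a deterministic classifier with disparity at most $\tau$ and loss at most $\ell'$.

**LDA complexity.** We classify this problem for every choice of the parameters.

**Theorem 2.** *Relaxed LDA search is solvable in polynomial time if $\ell'\ge\Lambda$, and is NP-hard if $\ell'<\Lambda$.*

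*In the latter case, given a population and a baseline with $L(h^0)\le\ell$, it is NP-hard to distinguish between:*

- *Yes: some deterministic $h$ has $L(h)=L(h^0)$ and $\Delta(h)\le\delta$.*
- *No: every deterministic $h$ with $L(h)\le\ell'$ has $\Delta(h)>\tau$.*

*This holds even if features determine labels, all groups have the same size, and the population is listed person by person.*

Appendix B contains the proof. Its main step converts any example in which randomization helps into a family of computationally hard instances. That step also applies to impact ratios, the measure behind the four-fifths rule.

**Corollary 1.** *Fix a rational $0<\epsilon<\min\{1,\lambda\}/2$. It is NP-hard to distinguish:*

(a) *$\Delta^*=0$ from $\Delta^*>1-\epsilon$;*

(b) *populations with a deterministic zero-disparity classifier of loss at most $\epsilon$, from those in which every deterministic classifier of loss at most $\min\{1,\lambda\}-\epsilon$ has disparity above $1/2$;*

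(c) *the same two cases as in (b), with "has disparity above $1/2$" replaced by "selects some group at less than $\epsilon$ times the rate of another."*

**Implications.** Suppose a perfectly fair alternative exists. An efficient search can guarantee disparity $0.9$ at $1.125$ times its loss, or disparity $2/3$ at twice its loss. At disparity $1/2$, it can guarantee nothing beyond a constant rule. Allowing a small margin in the definition of an LDA therefore does not remove the worst-case obstacle when there are many groups. This is not evidence that any particular firm's search was difficult. The hard instances use polynomially many groups, and we show next that many groups are needed.

## 4 Approximation with Few Groups

Appendix C.3 of [1] claims a polynomial-time algorithm that finds an alternative with utility at least $U(h^0)$ and disparity below $\Delta(h^0)/(1+\epsilon)$. If polynomial time is measured in the input length, this claim implies P = NP.

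**Proposition 1.** *With two groups, deciding whether an LDA exists is NP-hard even on instances where every LDA has zero disparity. Hence $\Delta^*$ cannot be approximated within any multiplicative factor in polynomial time unless* P = NP.

The same feature is visible in the reduction of [1] itself. Their informal argument, that a firm can get within a negligible amount of the optimum, does hold for an additive margin.

**Theorem 3.** *Given a population, a baseline $h^0$ and a rational $\epsilon\in(0,1)$, one can find a deterministic $h$ with*

$$U(h)\ge U(h^0)\qquad\text{and}\qquad\Delta(h)\le\Delta^*+\epsilon$$

*in time $\big(C\min\{n,1/\epsilon\}/\epsilon\big)^{k-1}\operatorname{poly}(N)$. Here $N$ includes the length of $\epsilon$, and neither the constant $C$ nor the polynomial depends on $k$.*

For fixed $k$, the time is $\epsilon^{-(k-1)}\operatorname{poly}(N)$. For fixed $\epsilon$, it is $2^{O(k)}\operatorname{poly}(N)$, which is polynomial when $k=O(\log N)$. Improving the exponent $k-1$ would require progress on Subset Sum.

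**Proposition 2.** *Suppose that for some fixed $k\ge2$ and $\beta\in(0,1)$, the task in Theorem 3 can be done in time $\epsilon^{-(1-\beta)(k-1)}\operatorname{poly}(N)$. Then Subset Sum with $m$ items and target $T$ can be solved in time $T^{1-\beta}\operatorname{poly}(m,\log T)$.*

We know of no such Subset Sum algorithm. One was ruled out under the Strong Exponential Time Hypothesis [17]. In view of the announced refutation of the Exponential Time Hypothesis [18], we state Proposition 2 only as a reduction. The proofs for this section are in Appendix C.

**Implications.** A firm with few groups and full information can efficiently ensure that no plaintiff will match its utility with a disparity lower by more than $\epsilon$. It suffices to run the algorithm on its baseline and adopt the output.

## 5 Conclusion

Whether the computational limits on an LDA search are weak depends on how many groups must be compared. With logarithmically many, any fixed additive margin makes the search tractable. With polynomially many, thresholding a linear program gives the best possible worst-case guarantee unless P = NP, and that guarantee is poor. We leave open the range between these two regimes, as well as the corresponding questions for restricted model classes.

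## A Supplementary Materials on Mathematical Limits

Write $c=c(\delta,\tau)$, with $1/c=0$ when $c=\infty$.

### A.1 Proof of Theorem 1(a)

The constant rules achieve loss $\min\{1,\lambda\}$. It remains to achieve loss $c\ell$ when $\tau>(1+\delta)/2$.

Let $a$ and $b$ be the smallest and largest selection rates of $z$, so $b-a\le\delta$. For $t\in(0,1)$, put $h_t(x)=\mathbf 1[z(x)>t]$. Markov's inequality, applied to $z$ and to $1-z$, gives for every group

$$\mathrm{SR}_g(h_t)\le\frac bt,\qquad 1-\mathrm{SR}_g(h_t)\le\frac{1-a}{1-t}.$$

Disparity is at most the largest rate, and at most one minus the smallest rate. Hence $\Delta(h_t)\le\tau$ whenever $t\ge b/\tau$ or $t\le1-(1-a)/\tau$. The remaining thresholds lie in an interval of length

$$\frac b\tau-1+\frac{1-a}{\tau}\le\frac{1+\delta}{\tau}-1=1-\frac1c.$$

So the set of $t\in(0,1)$ with $\Delta(h_t)\le\tau$ has measure at least $1/c$.

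Loss is affine and $\int_0^1h_t\,dt=z$, so $\int_0^1L(h_t)\,dt=L(z)$. Loss is also nonnegative. Therefore some $t$ in this set has $L(h_t)\le cL(z)\le c\ell$. ∎

### A.2 Proof of Theorem 1(b)

**Choosing parameters.** Fix a rational $p$ with $\ell'<p<\Lambda$. Then $p<1$, $p<\lambda$ and $p/c<\ell$.

For rational $s$ with $\max\{\tau,(1+\delta)/2\}<s<1$, put $\theta=(1+\delta)/(2s)$, which lies in $(1/2,1)$. As $s$ decreases to its lower limit, $2(1-\theta)$ tends to $1/c$. Fix $s$ so that

$$2p(1-\theta)<\ell.$$

Since $1-p(1-\theta)>1/2>(p/\lambda)(1-\theta)$, there is a rational $q\in(0,1)$ with

$$q\big(1-p(1-\theta)\big)+(1-q)\frac p\lambda(1-\theta)=\frac12.$$

**Building a population.** The table gives the labels, the classifier $z$, and the four group distributions.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | rate under $z$ |
|---|---|---|---|---|---|---|
| $\sigma$ | $1$ | $1$ | $0$ | $0$ | $0$ | |
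| $z$ | $1$ | $\theta$ | $1/2$ | $1-\theta$ | $0$ | |
| $\rho_1$ | $q(1-p)$ | $qp$ | $0$ | $(1-q)p/\lambda$ | $(1-q)(1-p/\lambda)$ | $1/2$ |
| $\rho_2$ | $0$ | $s$ | $0$ | $0$ | $1-s$ | $(1+\delta)/2$ |
| $\rho_3$ | $1-s$ | $0$ | $0$ | $s$ | $0$ | $(1-\delta)/2$ |
| $\rho_4$ | $0$ | $0$ | $1$ | $0$ | $0$ | $1/2$ |

Thus $\Delta(z)=\delta$. Give the groups shares $1-3\eta,\eta,\eta,\eta$. As $\eta\to0$, the costs $w(x_2)$ and $w(x_4)$ tend to $p$, and $w(x_3)$ tends to $0$. Hence

$$L(z)=(1-\theta)\big(w(x_2)+w(x_4)\big)+\tfrac12w(x_3)\ \longrightarrow\ 2p(1-\theta).$$

Fix a rational $\eta>0$ so small that $L(z)<\ell$ and $w(x_2),w(x_4)>\ell'$.

**Deterministic rules.** If $L(h)\le\ell'$, then $h(x_2)=1$ and $h(x_4)=0$. So $\mathrm{SR}_2(h)\ge s$ and $\mathrm{SR}_3(h)\le1-s$. If $h(x_3)=0$, the rates of groups 2 and 4 differ by at least $s$. If $h(x_3)=1$, the rates of groups 4 and 3 do. In both cases $\Delta(h)\ge s>\tau$. ∎

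## B Supplementary Materials on Computability

### B.1 Intuition for the Hardness Result

We replace each cell of a small population by the vertex set of a hypergraph, and use the edges to define groups. If the hypergraph has a balanced coloring, the colors act as a lottery: selecting $j$ of $r$ colors selects a $j/r$ fraction of every edge. A deterministic rule can then imitate a randomized one exactly.

If instead every sizable vertex set nearly contains an edge, then each original cell is treated almost uniformly on some edge. The groups supported on those edges experience what is nearly a deterministic rule on the small population. Telling these two situations apart is NP-hard.

### B.2 A Perfectly Balanced Coloring Problem

We use the following result. Vertices carry rational weights summing to one. If an edge repeats a vertex, we count it with multiplicity.

**Theorem (Guruswami and Lee [10]).** *Fix integers $Q,r\ge2$ and $\zeta_0>0$. Given a weighted $Qr$-uniform hypergraph, it is NP-hard to distinguish between:*

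- *There is an $r$-coloring of the vertices in which every edge contains every color at least $Q-1$ times.*
- *Every vertex set of weight at least $\zeta_0$ contains an edge.*

We need exact balance in the first case, and can afford some slack in the second.

**Lemma 1.** *Fix $r\ge2$ and a rational $\zeta\in(0,1/2)$. Given a hypergraph $(V,E)$ with edges of a fixed size and vertex weights $\omega$, it is NP-hard to distinguish between:*

- *Yes: there is an $r$-coloring in which each color has weight exactly $1/r$ and occupies exactly a $1/r$ fraction of every edge.*
- *No: every vertex set of weight at least $\zeta$ contains at least a $1-\zeta$ fraction of some edge.*

*Moreover, the weighted hypergraph is given as $r$ identical disjoint copies $V_1,\dots,V_r$, and its weights have a common denominator of size $O(|V|)$.*

*Proof.* Choose $Q\ge2$ with $r/(Q+r)\le\zeta$, and apply the theorem with $\zeta_0=\zeta/2$. We may assume there is at least one edge. Make three changes.

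1. If there are $v_0$ vertices, round the weights up or down to multiples of $1/\lceil2v_0/\zeta\rceil$, keeping their sum equal to one. The weight of any set changes by at most $\zeta/2$.
2. Add to each edge $r^2$ new vertices of weight zero that belong to no other edge.
3. Take $r$ disjoint copies, and divide all weights by $r$.

In the first case of the theorem, a color occurs at most $Qr-(r-1)(Q-1)=Q+r-1$ times in an original edge. We can therefore color the $r^2$ new vertices so that every color occurs exactly $Q+r$ times. In the $i$th copy, shift the colors cyclically by $i$. Each vertex then receives each color in exactly one copy, so each color has weight $1/r$.

In the second case, a set of weight at least $\zeta$ has relative weight at least $\zeta$ in some copy. Its weight there before rounding was at least $\zeta/2$, so it contains an original edge. That edge makes up a fraction $Q/(Q+r)\ge1-\zeta$ of the enlarged edge. ∎

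### B.3 From Randomization Gaps to Hardness

**Lemma 2.** *Fix a population $\mathcal P$ in which features determine labels, a rational-valued randomized classifier $z$ on $\mathcal P$, and a rational $\zeta\in(0,1/2)$. For a suitable $r$, each instance of Lemma 1 can be mapped in polynomial time to a population $\mathcal P'$ and a deterministic baseline with $L(h^0)=L(z)$, such that:*

- *In the Yes case, some deterministic $h$ on $\mathcal P'$ has loss $L(z)$ and the same set of selection rates as $z$.*
- *In the No case, for every deterministic $h$ on $\mathcal P'$ there is a deterministic $\bar h$ on $\mathcal P$ such that $L(h)\ge(1-2\zeta)L(\bar h)$, and every selection rate of $\bar h$ is within $\zeta$ of some selection rate of $h$.*

*In $\mathcal P'$, features determine labels, the groups have equal size, and the number of people is polynomial.*

*Proof.* Choose $r\ge2$ so that $z(x)=j_x/r$ with integers $j_x$. For an edge $e$, let $\nu_e$ be the uniform distribution on $e$.

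**Building a population.** The cells of $\mathcal P'$ are the pairs $(x,v)\in\mathbf X\times V$, and $(x,v)$ has label $\sigma(x)$. Each group $g$ of $\mathcal P$ gives rise to:

- one *broad* group, with share $(1-\zeta)\pi_g$ and distribution $\rho_g(x)\,\omega(v)$;
- for each tuple $\mathbf e=(e_x)_{x\in\mathbf X}$ of edges, a *narrow* group $(g,\mathbf e)$, with share $\zeta\pi_g/|E|^{|\mathbf X|}$ and distribution $\rho_g(x)\,\nu_{e_x}(v)$.

Since $\mathcal P$ is fixed, there are polynomially many groups. The shares have a polynomially bounded common denominator, so we may split the groups into identically distributed groups of equal share. This changes neither the loss nor the set of selection rates of any classifier. The probabilities within groups also have a polynomially bounded common denominator, so polynomially many people suffice.

The overall mass of $(x,v)$ is $\rho(x)\mu(v)$, where

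$$\mu=(1-\zeta)\,\omega+\frac{\zeta}{|E|}\sum_{e\in E}\nu_e.$$

The base rate is therefore unchanged. With $w$ denoting the costs in $\mathcal P$, every deterministic $h$ on $\mathcal P'$ satisfies

$$L(h)=\sum_{x\in\mathbf X}w(x)\,\mu\{v:h(x,v)\ne\sigma(x)\}.\tag{1}$$

**The baseline.** Let $h^0(x,v)=1$ exactly when $v\in V_1\cup\dots\cup V_{j_x}$. The copies are identical, so $\mu(V_i)=1/r$. By (1), $L(h^0)=L(z)$.

**The Yes case.** Number the colors $1,\dots,r$, and let $h(x,v)=1$ exactly when the color of $v$ is at most $j_x$. For each $x$, the selected vertices have measure $z(x)$ under $\omega$ and under every $\nu_e$, and hence under $\mu$. So every group derived from $g$ has rate $\mathrm{SR}_g(z)$, and (1) gives $L(h)=L(z)$.

**The No case.** Given $h$, define

$$\bar h(x)=\begin{cases}\sigma(x)&\text{if }\omega\{v:h(x,v)=\sigma(x)\}\ge\zeta,\\1-\sigma(x)&\text{otherwise.}\end{cases}$$

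If $\bar h$ misclassifies $x$, then $h$ misclassifies $(x,v)$ for a set of vertices of $\omega$-weight above $1-\zeta$. This set has $\mu$-measure at least $(1-\zeta)^2\ge1-2\zeta$. By (1), $L(h)\ge(1-2\zeta)L(\bar h)$.

For every $x$, the set $\{v:h(x,v)=\bar h(x)\}$ has $\omega$-weight at least $\zeta$, since $\zeta<1/2$. It therefore contains at least a $1-\zeta$ fraction of some edge $e_x$. Let $\mathbf e$ be the tuple of these edges. For every $g$,

$$\big|\mathrm{SR}_{(g,\mathbf e)}(h)-\mathrm{SR}_g(\bar h)\big|\le\sum_x\rho_g(x)\,\nu_{e_x}\{v:h(x,v)\ne\bar h(x)\}\le\zeta.\qquad∎$$

### B.4 Proof of Theorem 2

Suppose $\ell'\ge\Lambda$. Minimize $L(z)$ over randomized classifiers subject to $\mathrm{SR}_g(z)-\mathrm{SR}_{g'}(z)\le\delta$ for all $g,g'$. This is a linear program, and its value is at most $\ell$. Try the two constant rules and the at most $n+1$ distinct threshold rules of an optimal $z$. By Theorem 1(a), one of them has disparity at most $\tau$ and loss at most $\Lambda$.

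Now suppose $\ell'<\Lambda$. Take $\mathcal P$ and $z$ from Theorem 1(b). There are finitely many deterministic classifiers on $\mathcal P$, so we can fix $\zeta>0$ such that each of them satisfies

$$\Delta(\bar h)-2\zeta>\tau\qquad\text{or}\qquad(1-2\zeta)L(\bar h)>\ell'.$$

Apply Lemma 2. The baseline has loss $L(z)\le\ell$. In the Yes case, some deterministic classifier has the same loss and disparity $\Delta(z)\le\delta$. In the No case, every deterministic $h$ has $\Delta(h)\ge\Delta(\bar h)-2\zeta$ and $L(h)\ge(1-2\zeta)L(\bar h)$. Hence $\Delta(h)>\tau$ or $L(h)>\ell'$.

A polynomial-time algorithm for relaxed LDA search would distinguish these cases: run it for its time bound and check its output. ∎

### B.5 Proof of Corollary 1

For (a), apply Theorem 2 with $\delta=0$, $\tau=1-\epsilon$ and $\ell=\ell'=\epsilon$. Here $\ell'<\Lambda$ because $c>1$. For (b), take $\delta=0$, $\tau=1/2$, $\ell=\epsilon$ and $\ell'=\min\{1,\lambda\}-\epsilon$. Here $c=\infty$.

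For (c), let $\alpha=\epsilon/2$. Take a positive cell $x_1$ and negative cells $x_2,x_3$. Group 1 has share $1-\eta$, with mass $\alpha$ on $x_1$ and $1-\alpha$ on $x_2$. Group 2 has share $\eta$ and is concentrated on $x_3$. The classifier $z=(1,0,\alpha)$ has zero disparity.

We have $w(x_1)=1$, while $w(x_2)\to\lambda$ and $w(x_3)\to0$ as $\eta\to0$. Fix $\eta$ and $\zeta<\alpha$ so small that $L(z)\le\epsilon$ and

$$(1-2\zeta)\min\{1,w(x_2)\}>\min\{1,\lambda\}-\epsilon,\qquad\max\Big\{\frac{\zeta}{\alpha-\zeta},\frac{\alpha+\zeta}{1-\zeta}\Big\}<\epsilon.$$

Apply Lemma 2. The Yes case gives zero disparity and loss at most $\epsilon$. In the No case, if $L(h)\le\min\{1,\lambda\}-\epsilon$, then $\bar h$ is correct on $x_1$ and $x_2$. Its rates are thus $(\alpha,0)$ or $(\alpha,1)$. Two rates of $h$ lie within $\zeta$ of these, and the smaller is less than $\epsilon$ times the larger. ∎

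## C Supplementary Materials on Approximation

### C.1 Proof of Theorem 3

Call a cell *heavy* if $\sum_g\rho_g(x)>\epsilon/4$, and *light* otherwise. There are fewer than $4k/\epsilon$ heavy cells. We first show that randomization on light cells can be removed, following Beck and Fiala [13].

**Lemma 3.** *If a rational $z$ takes values in $\{0,1\}$ on heavy cells, one can find in polynomial time a deterministic $h$ with $U(h)\ge U(z)$ and $\Delta(h)\le\Delta(z)+\epsilon/2$.*

*Proof.* Let $F$ be the set of cells where $z$ is currently fractional. Call group $g$ *active* if $\rho_g(F)>\epsilon/4$. All cells of $F$ are light, so $\sum_g\rho_g(F)\le|F|\epsilon/4$. If $F$ is nonempty, there are thus fewer than $|F|$ active groups.

Some nonzero vector supported on $F$ therefore leaves all active rates unchanged. Utility is linear, so we can choose the sign of this vector so that moving along it does not decrease utility. Move until another coordinate reaches $0$ or $1$, and repeat. There are at most $n$ steps. Each direction can be taken to be an integer vector of polynomial bit length, so each step adds only polynomially many bits to a common denominator of $z$.

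A group's rate is constant while the group is active. Afterwards, only cells of total mass at most $\epsilon/4$ in that group can change. So every rate moves by at most $\epsilon/4$. ∎

**Labeling the heavy cells.** Divide the heavy cells into $B$ blocks of at most $k$ cells each, where $1\le B\le\min\{n,\lceil4/\epsilon\rceil\}$. Extend partial labelings by zero, and define

$$D(f)=\big(\mathrm{SR}_g(f)-\mathrm{SR}_k(f)\big)_{g<k}\in[-1,1]^{k-1}.$$

Both $D$ and $U$ are additive over disjoint sets of cells. Partition $\mathbb R^{k-1}$ into half-open cubes of side $\epsilon/(4B)$.

Let $\mathcal F_0$ contain only the empty labeling. To form $\mathcal F_i$, extend each member of $\mathcal F_{i-1}$ by every labeling of block $i$. Among extensions whose $D$-vectors lie in the same cube, keep one of greatest utility.

For every labeling $f$ of the first $i$ blocks, some $f'\in\mathcal F_i$ satisfies

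$$U(f')\ge U(f),\qquad\|D(f')-D(f)\|_\infty\le\frac{i\epsilon}{4B}.\tag{2}$$

This follows by induction. Take the member of $\mathcal F_{i-1}$ that represents $f$ on the first $i-1$ blocks, extend it as $f$ does, and pass to the labeling kept in its cube.

**Labeling the light cells.** For each $f'\in\mathcal F_B$, use linear programming to minimize $\Delta(z)$ over randomized $z$ that agree with $f'$ on heavy cells and have $U(z)\ge U(h^0)$. Apply Lemma 3 to the best solution found.

Let $h^*$ attain $\Delta^*$. Replace its heavy part by the representative given by (2). Utility does not decrease, and each coordinate of $D$ moves by at most $\epsilon/4$. Disparity is the range of the numbers $D_1,\dots,D_{k-1},0$, so it rises by at most $\epsilon/2$. One of the linear programs thus has value at most $\Delta^*+\epsilon/2$, and Lemma 3 adds at most $\epsilon/2$ more.

Each $\mathcal F_i$ has at most $(8B/\epsilon+2)^{k-1}$ members, and each member has at most $2^k$ extensions. Since $B\le5\min\{n,1/\epsilon\}$, the stated running time follows. ∎

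### C.2 Proofs of Propositions 1 and 2

**Building a population.** Consider a system $Au=b$ in variables $u_i\in\{0,1\}$, with $k-1$ rows and nonnegative integer entries. Let $W\ge1$ bound every row sum and every $b_g$. Put $\kappa=\min\{1,1/\lambda\}/8$.

Create one cell for each variable, and two more cells $x^+$ and $x^-$. Only $x^+$ is positive. The $k$ groups have equal shares:

- Group $g<k$ puts mass $\kappa A_{gi}/W$ on cell $i$, mass $1/2-\kappa b_g/W$ on $x^+$, and the rest on $x^-$.
- Group $k$ puts mass $1/2$ on each of $x^+$ and $x^-$.

Call a deterministic classifier *anchored* if it selects $x^+$ and rejects $x^-$. At least half of the population is negative, so the variable cells hold at most a $2\kappa$ fraction of the negatives. An anchored classifier therefore has loss at most $\min\{1,\lambda\}/4$, and any other has loss at least $3\min\{1,\lambda\}/4$. Hence every alternative at least as useful as an anchored baseline is anchored.

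If $h$ is anchored and $u$ is its restriction to the variable cells, then

$$\mathrm{SR}_g(h)-\mathrm{SR}_k(h)=\frac\kappa W\big((Au)_g-b_g\big).$$

So $\Delta(h)=0$ if $Au=b$, and $\Delta(h)\ge\kappa/W$ otherwise.

*Proof of Proposition 1.* Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $T$. Use the single equation

$$2a_1u_1+\dots+2a_mu_m+(2T+1)u_{m+1}=2T.$$

Let the baseline be anchored and select only variable cell $m+1$. Its disparity is $\kappa/W$. Any LDA is anchored and has smaller disparity, so it has zero disparity and solves the equation. This forces $u_{m+1}=0$ and yields a subset with sum $T$.

Conversely, such a subset gives an anchored zero-disparity classifier. It selects less negative mass than the baseline, so it is an LDA. ∎

*Proof of Proposition 2.* We may assume $a_i\le T$ for all $i$. Write the numbers in base $R=\lfloor T^{1/(k-1)}\rfloor+1$, using $k-1$ digits. Let $A_{gi}$ and $T_g$ be the $g$th least significant digits of $a_i$ and $T$. A vector $u$ selects a subset with sum $T$ exactly when

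$$(Au)_g=T_g+R\gamma_g-\gamma_{g-1}\qquad(1\le g\le k-1)$$

for some carries $\gamma_1,\dots,\gamma_{k-2}\in\{0,\dots,m\}$, with $\gamma_0=\gamma_{k-1}=0$.

Try all $(m+1)^{k-2}$ choices of carries, skipping those that give a negative right-hand side. For each, build the population above with $W=(m+1)R$. Let the baseline be anchored and select every variable cell. Every anchored classifier is then at least as useful as the baseline.

Run the assumed algorithm with $\epsilon=\kappa/(2W)$. If the system is solvable, then $\Delta^*=0$. The output is then anchored and has disparity below $\kappa/W$, so it solves the system, which we can check. Since $k$ is fixed and $R\le2T^{1/(k-1)}$, the total time is $T^{1-\beta}\operatorname{poly}(m,\log T)$. ∎
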